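# The Round Complexity of Random Subspace Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Subspace Adaptation (ROSA) fine-tunes a weight matrix in rounds. Each round removes $R$ random singular components, retrains them, and merges the result. Its published guarantee for linear regression is termination in $\lceil r/R\rceil$ rounds, where $r$ is the rank of the initial residual. That guarantee concerns a simplified recursion with no sampling, no removal, and a global minimizer in every round. We give a convergence theorem for the algorithm itself. For generic problems with $p$ outputs and at least $p$ inputs, ROSA reaches error $\varepsilon$ from any initial weights in $O(\frac pR\log p\cdot\log\log\frac1\varepsilon)$ expected rounds, plus a term independent of $\varepsilon$. The rounds may be trained by gradient descent with a constant learning rate. We also show that finite termination fails even when $r=1$, and that our bound is optimal up to a factor $\log\log p$ as $\varepsilon\to0$. Near the solution we determine the sharp constant: for $R=o(p)$, each squaring of the error takes $(1+o(1))\frac pR\ln p$ rounds.

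## 1 Introduction

Low-rank adaptation (LoRA; Hu et al., 2022) saves memory by training only a rank-$R$ correction to each pre-trained matrix. A task that needs a correction of higher rank is therefore out of its reach. Hameed et al. (2024) proposed ROSA to remove this restriction. It periodically computes an SVD of the current weights and makes a new random set of $R$ components trainable.

Their main theorem considers the loss $\|XW-Y\|_F^2$ and the recursion

$$W_t=W_{t-1}+A_tB_t,\tag{1}$$

where $A_tB_t$ is a globally optimal update of rank at most $R$. It shows that (1) reaches the optimum in $\lceil r/R\rceil$ rounds, whereas LoRA has a positive error floor when $r>R$. This count cannot be lowered, because one round reduces the rank of the residual by at most $R$.

However, (1) is not the update in their Algorithm 1. The algorithm subtracts the sampled components from the frozen matrix, so the adapter must rebuild those components as well as fit the residual. It also trains by gradient steps and has no access to a global minimizer.

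In this work we extend the theorem to include the sampling, the subtraction and the gradient steps. The number of rounds turns out to be governed by the time needed to draw every singular index once. Our contributions are the following.

- We prove a global, non-asymptotic bound with $\log\log(1/\varepsilon)$ dependence on the accuracy. It covers both exact solves and gradient descent (Theorem 1). The guarantees we know for randomized merge-and-restart methods scale at best as $\log(1/\varepsilon)$.
- We give problems with a rank-one residual on which ROSA never terminates and the bound is attained up to a factor $\log\log p$ (Theorem 2).
- We show that the time per squaring in our bound is asymptotically exact for almost every problem, and that squaring fails when there are more outputs than inputs (Theorem 3).

## 2 Related Work

**Additive restarts:** ReLoRA (Lialin et al., 2024) and Chain of LoRA (Xia et al., 2024) add and merge fresh adapters, as in (1). Li et al. (2026) count the restarts needed to represent an arbitrary update. Vandchali et al. (2025) and Su et al. (2026) study inexact rank-one deflation. These results do not cover the removal of sampled components of the current weights.

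**Randomized restarts:** The closest guarantee is that of RAC-LoRA (Malinovsky et al., 2024), which freezes one random factor in each round. It converges linearly on smooth Polyak–Łojasiewicz losses, with a rate proportional to $R/p$ for isotropic sketches. Our Proposition 1 uses the same expected-projection argument. Their class of losses is larger than ours, while our main result gives a superlinear rate.

**Single adapters:** PiSSA (Meng et al., 2024) extracts the leading singular components once. Mu and Klabjan (2025) bound the rate of gradient descent on one adapter. To control gradient descent within a round, we use the approximate conservation of factor imbalance due to Du et al. (2018).

**Jacobi methods:** A sweep of the cyclic Jacobi eigenvalue method squares a small error when the spectrum is simple (Henrici, 1958; Wilkinson, 1962). That result is the model for Theorem 1(i), although the two iterations differ.

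## 3 Method

We first specify the algorithm and the accuracy required within a round. Section 3.2 then states the convergence theorem.

### 3.1 ROSA

Let $X\in\mathbb R^{n\times d}$ have full column rank, let $Y\in\mathbb R^{n\times p}$, and let $W^*$ be the least-squares solution. Unless stated otherwise, $1\le R<p\le d$. We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_2$ for the spectral norm. Put

$$E_t=X(W^*-W_t),\qquad e_t=\|E_t\|,\qquad T(\varepsilon)=\inf\{t:e_t\le\varepsilon\}.$$

Thus $e_t^2$ is the excess loss over full fine-tuning, and $r=\operatorname{rank}E_0$. The optimal loss need not be zero.

Round $t$ computes a thin SVD $W_{t-1}=U\Sigma V^\top$, with singular values in decreasing order. It then draws a uniform $R$-element set $\mathcal I=\mathcal I_t\subset\{1,\dots,p\}$, independently of the past, and sets

$$S_t=U_{\mathcal I}\Sigma_{\mathcal I}V_{\mathcal I}^\top,\qquad W_t=W_{t-1}-S_t+A_tB_t.\tag{2}$$

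The factors $A_t\in\mathbb R^{d\times R}$ and $B_t\in\mathbb R^{R\times p}$ are initialized at $(U_{\mathcal I}\Sigma_{\mathcal I},V_{\mathcal I}^\top)$ and trained on

$$f_t(A,B)=\|E_{t-1}+XS_t-XAB\|^2.$$

Recursion (1) is obtained by replacing $S_t$ with zero.

Let $\sigma_i^*$ be the singular values of $W^*$, with $\sigma^*_{p+1}=0$, and define

$$\mu=\sigma_{\min}(X),\qquad \Gamma=\min_{i\le p}(\sigma_i^*-\sigma_{i+1}^*),\qquad \rho=\mu\Gamma.$$

We assume $\Gamma>0$, which holds for almost every $Y$. In place of global minimization we use two conditions, with parameters $\beta\in(0,1]$ and $\gamma\ge0$.

- **(P) Progress:** $e_t^2\le e_{t-1}^2-\beta\|E_{t-1}V_{\mathcal I}\|^2$ in every round.
- **(S) Stationarity:** whenever $e_{t-1}\le\rho/20$, re-optimizing $A_t$ alone or $B_t$ alone would lower $f_t$ by at most $\gamma^2$.

### 3.2 Theoretical Analysis

The progress condition already gives linear convergence.

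**Proposition 1.** *Under (P), $e_t$ is non-increasing and $\mathbb E\,e_t^2\le(1-\beta R/p)^te_0^2$.*

*Proof.* The matrix $V$ is orthogonal and each index is drawn with probability $R/p$. Given the past, $\|E_{t-1}V_{\mathcal I}\|^2$ therefore has mean $(R/p)e_{t-1}^2$. ∎

The faster rate is expressed through the coupon-collector time $\tau$. Set

$$\ell=-\ln\Big(1-\frac Rp\Big),\quad \tau=\frac{\ln p}{\ell},\quad w=\Big\lceil\frac{\ln(p(2+\ln p))}{\ell}\Big\rceil,\quad \tau_+=\frac{2+\ln p}{1+\ln p}\,w.$$

We always have $\tau\le\frac pR\ln p$ and $\tau_+=O(\frac pR\ln p)$. If $R\le p/2$, then $\tau_+=(1+o(1))\tau$ as $p\to\infty$. Write $\ln_+x=\max(\ln x,0)$.

**Theorem 1.** *Run ROSA from an arbitrary $W_0$.*

*(i) Assume (P) and (S). If $e_t\le\rho/20$ and $\mathcal I_{t+1}\cup\dots\cup\mathcal I_{t+m}=\{1,\dots,p\}$, then*

$$e_{t+m}\le m\Big(\frac{5e_t^2}{\rho}+2\gamma\Big).$$

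*(ii) Let $0<\varepsilon\le\rho/4$, and assume (P) and (S) with $\gamma\le\varepsilon/(4w)$. Then*

$$\mathbb E\,T(\varepsilon)\le\frac{2p}{\beta R}\Big(1+\ln_+\frac{20we_0}{\rho}\Big)+\tau_+\Big\lceil\log_2\log_2\frac\rho\varepsilon\Big\rceil.$$

*(iii) Exact minimization of $f_t$ satisfies the conditions with $\beta=1$ and $\gamma=0$. Gradient descent on $(A,B)$ satisfies them with $\beta=2\eta\mu^2$ and any given $\gamma\in(0,\rho)$, provided its learning rate $\eta$ and number $K$ of steps per round obey*

$$0<\eta\le\frac1{64\|X\|_2^2b^2},\qquad K\ge\frac{8b^2}{\eta\rho^2}\ln\frac\rho\gamma,\qquad b:=1+\|W^*\|_2+\frac{3e_0}\mu.$$

*For (P) alone, any $K\ge1$ suffices.*

The proof is in Appendix A.1.

The theorem has three consequences. First, the advantage of ROSA over LoRA holds for the algorithm as it is run: with gradient descent it converges to the full fine-tuning solution for every rank $R$ and every $K\ge1$. Second, the coefficient of $\log\log(1/\varepsilon)$ depends only on $p$ and $R$. With exact solves, $\mu$ and $\Gamma$ enter the entire bound only logarithmically. Third, part (i) uses no randomness. Cycling through the indices squares a small error every $\lceil p/R\rceil$ rounds, whereas independent sampling needs about $\tau$ rounds by Theorem 3.

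The reason for the squaring is as follows. Up to a second-order term, a round erases the residual along the sampled right singular vectors of $W^*$, and it does not increase the residual along the others. These directions are orthogonal. Once all of them have been drawn, only second-order terms remain.

## 4 Lower Bounds

In this section every round minimizes $f_t$ exactly, as in the theorem of Hameed et al. The lower bounds therefore do not come from inaccurate training.

### 4.1 A Rank-One Residual

Let $D=\operatorname{diag}(d_1,\dots,d_p)$ with $d_j=p+1-j$. Recursion (1) solves the following problems in one round.

**Theorem 2.** *Let $X=I_p$, $Y=D$ and $W_0=D-zz^\top$. For almost every $z$ in some ball around $0$, almost surely $e_t>0$ for all $t$, and*

$$\liminf_{\varepsilon\to0}\frac{T(\varepsilon)}{\ln\ln(1/\varepsilon)}\ge\frac{c\,\tau}{\ln\ln(3p)},$$

*where $c>0$ is an absolute constant.*

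The proof is in Appendix A.2. For $R\le p/2$, it follows that the coefficient $\tau_+$ in Theorem 1(ii) is optimal up to a factor $O(\log\log p)$.

### 4.2 How many rounds does one squaring take?

Fix $r\ge1$ and start from $W_0=W^*-sF_1F_2^\top$, with $F_1\in\mathbb R^{d\times r}$ and $F_2\in\mathbb R^{p\times r}$. For given index sets, $W^*-W_t$ is analytic in $s$ near zero (Appendix A.3). Let $N_t$ be its order of vanishing, so that $e_t=\Theta(|s|^{N_t})$ as $s\to0$ when $N_t$ is finite. Thus $N_t$ is the order of convergence achieved by $t$ rounds, and termination corresponds to $N_t=\infty$.

**Theorem 3.** *For almost every $(X,W^*,F_1,F_2)$, the following hold.*

*(a) If $R<p\le d$, then $N_t<\infty$ for all $t$ and all index sets.*

*(b) Let $2R\le p\le d$, and fix a non-integer $\theta>0$. As $p\to\infty$,*

$$\Pr\big[N_{\lfloor\theta\tau\rfloor}=2^{\lfloor\theta\rfloor}\big]\to1,$$

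*uniformly in $n,d,r,R$ and the problem.*

*(c) If $R<d<p$, so that indices are drawn from $\{1,\dots,d\}$, then $N_t=1$ for all $t$ and all index sets.*

The proof is in Appendix A.3. By (b), the order doubles at times $\tau,2\tau,3\tau,\dots$, up to $o(\tau)$, whatever the rank of the residual. By (c), the assumption $p\le d$ is necessary for squaring.

### 4.3 Limitations

The analysis covers one linear layer with squared loss, and the superlinear rate assumes $\Gamma>0$. It counts rounds, that is, SVDs and merges. With gradient descent, each round still uses $O(\log(1/\varepsilon))$ steps. The sharp constant in Theorem 3 is local, since $s\to0$ with the number of squarings fixed. For a fixed problem and $\varepsilon\to0$, a factor $\log\log p$ separates our upper and lower bounds.

### 4.4 Conclusion & Future Work

The subtraction step changes how ROSA converges. It rules out termination in $\lceil r/R\rceil$ rounds, but the error still decays doubly exponentially, with one squaring per coupon-collector time. Repeated singular values and the joint adaptation of several layers remain open.

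## Appendix A: Theorem Proofs

Within one round we drop the time index and mark new values with a prime. We write $P=V_{\mathcal I}V_{\mathcal I}^\top$, so that $S=WP$. The orthogonal projector onto the column space of $XA$ is $\Pi$, and the one onto the row space of $B$ is $\tilde P$.

### A.1 Proof of Theorem 1

Let $P^*_{\mathcal I}$ project onto the right singular vectors $v_i^*$, $i\in\mathcal I$, of $W^*$.

**Lemma 1.** *Assume (P), (S) and $e\le\rho/20$. Then*

$$E'=(I-\Pi)E(I-P^*_{\mathcal I})+Z,\qquad\|Z\|\le5e^2/\rho+2\gamma.$$

*Proof.* We have $\|W-W^*\|\le e/\mu\le\Gamma/20$. By Weyl's inequality, $\sigma_p(W)\ge0.95\,\Gamma$ and $|\sigma_i-\sigma_j^*|\ge0.95\,\Gamma$ for $i\ne j$.

We first compare $P$ with $P^*_{\mathcal I}$ by the standard argument of Wedin (1972). Put $a_{ij}=v_i^\top v_j^*$ and $b_{ij}=u_i^\top u_j^*$. Then

$$u_j^{*\top}(W-W^*)v_i=\sigma_ib_{ij}-\sigma_j^*a_{ij},\qquad u_i^\top(W-W^*)v_j^*=\sigma_ia_{ij}-\sigma_j^*b_{ij}.$$

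The squares of these two numbers sum to at least $(\sigma_i-\sigma_j^*)^2a_{ij}^2$. Hence

$$\|P-P_{\mathcal I}^*\|^2\le\sum_{i\ne j}a_{ij}^2\le\frac{2\|W-W^*\|^2}{(0.95\,\Gamma)^2}\le\Big(\frac{2e}\rho\Big)^2.\tag{3}$$

The columns of $E'$ lie in the range of $X$. Re-optimizing $A$ therefore gains exactly $\|E'\tilde P\|^2$, and re-optimizing $B$ gains exactly $\|\Pi E'\|^2$. By (S), both norms are at most $\gamma$.

Since $E'=E+XWP-XAB$, we have $XWP(I-\tilde P)=(E'-E)(I-\tilde P)$. Also $\|E'\|\le e$ and $\sigma_p(XW)\ge0.95\rho$, so $\|P(I-\tilde P)\|_2\le3e/\rho$. Consequently

$$\|E'P\|\le\|E'\tilde P\|+\|E'\|\,\|(I-\tilde P)P\|_2\le\gamma+3e^2/\rho.$$

The formula for $E'$ also gives $(I-\Pi)E'(I-P)=(I-\Pi)E(I-P)$. Thus

$$E'=E'P+\Pi E'(I-P)+(I-\Pi)E(I-P).$$

The middle term has norm at most $\gamma$. By (3), replacing $P$ with $P^*_{\mathcal I}$ in the last term costs at most $2e^2/\rho$. ∎

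**Part (i).** The error is non-increasing, so Lemma 1 applies to all $m$ rounds. Unroll it. The matrices $I-P^*_{\mathcal I}$ commute, and their product vanishes because every index is drawn. What remains is a sum of $m$ terms $Z$, each multiplied on both sides by orthogonal projectors. This gives the bound.

**Part (ii).** Let $T_0=T(\rho/(20w))$. Proposition 1 and Markov's inequality give

$$\Pr[T_0>t]\le\min\{1,(20we_0/\rho)^2\exp(-\beta Rt/p)\}.$$

The sum over $t\ge0$ is at most one plus the corresponding integral. Hence $\mathbb E\,T_0$ is at most the first term in (ii).

Divide the rounds after $T_0$ into windows of length $w$, and call a window successful if it draws every index. Since $T_0$ is a stopping time, the windows succeed independently. Each fails with probability at most $p\exp(-\ell w)\le1/(2+\ln p)$. So $k$ successes take at most $k\tau_+$ rounds in expectation.

By (i), a successful window takes the error from $e$ to some $\hat e\le5we^2/\rho+\varepsilon/2$. Either $\hat e\le\varepsilon$, or $\hat e\le10we^2/\rho$. The quantity $q=10we/\rho$ is at most $1/2$ at time $T_0$ and never increases. Until $T(\varepsilon)$, every success replaces it by at most $q^2$. After $k$ successes the error is therefore at most $\max\{\varepsilon,\rho\,2^{-2^k}\}$. Take $k=\lceil\log_2\log_2(\rho/\varepsilon)\rceil$.

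**Part (iii), exact solves.** Condition (S) holds with $\gamma=0$. The choice $A=W^*V_{\mathcal I}$, $B=V_{\mathcal I}^\top$ leaves the residual $E(I-P)$, which gives (P) with $\beta=1$.

**Part (iii), progress of gradient descent.** By induction on rounds, assume $e_{t-1}\le e_0$. Write $f=f_t$, $L=\|X\|_2^2$ and $C=W^*-W_{t-1}+S_t$. For the rest of this subsection, $E=X(C-AB)$ is the residual at the current inner iterate. Then

$$\nabla_Af=-2X^\top EB^\top,\qquad\nabla_Bf=-2(XA)^\top E.$$

We have $\|C\|_2\le\|W^*\|_2+2e_0/\mu$, so $\|AB\|_2\le b$ whenever $f\le e_0^2$.

We claim that each step lowers $f$ by at least $\frac\eta2\|\nabla f\|^2$. Suppose this has held so far, and let $\Xi=A^\top A-BB^\top$. Initially $\|\Xi\|_2\le b^2$. Because $A^\top\nabla_Af=(\nabla_Bf)B^\top$, one step changes $\Xi$ by at most $\eta^2\|\nabla f\|^2$. The total change so far is at most $2\eta e_0^2\le b^2$, so $\|\Xi\|_2\le2b^2$.

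The identity $(AA^\top)^2=(AB)(AB)^\top+A\Xi A^\top$ now gives $\|A\|_2^4\le b^2+2b^2\|A\|_2^2$. Hence $\|A\|_2\le2b$, and likewise $\|B\|_2\le2b$.

The next step moves each factor by at most $4\eta\sqrt L\,e_0b\le b$, so both have spectral norm at most $3b$ along it. On this segment, the second derivative of $f$ in a unit direction $(\dot A,\dot B)$ is

$$2\|X(\dot AB+A\dot B)\|^2-4\langle X^\top X(C-AB),\dot A\dot B\rangle\le36Lb^2+20Lb^2\le1/\eta.$$

Here we used that $\|C-AB\|_2\le10b^2$ and that $\dot A\dot B$ has nuclear norm at most $1/2$. Taylor's theorem proves the claim.

At the first step, $\|\nabla_Af\|\ge2\mu\|E_{t-1}V_{\mathcal I}\|$. This gives (P) with $\beta=2\eta\mu^2$.

**Part (iii), stationarity of gradient descent.** Let $e_{t-1}\le\rho/20$. Every pair with $f\le e_{t-1}^2$ satisfies $\|AB-S_t\|\le\Gamma/10$, and hence $\sigma_R(AB)\ge4\Gamma/5$. Along the iterates it follows that $\sigma_R(A),\sigma_R(B)\ge2\Gamma/(5b)$. Therefore

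$$\|\nabla f\|\ge\frac{4\rho}{5b}\,h,\qquad h^2:=\|E\tilde P\|^2+\|\Pi E\|^2.$$

Let $Z_*=XA_*B_*$ for a minimizer $(A_*,B_*)$ of $f$, and put $Q=Z_*-XAB$. The pseudoinverse satisfies $\|Z_*^+\|_2\le5/(4\rho)$. From $Z_*=Z_*Z_*^+Z_*$ we get

$$(I-\Pi)Q(I-\tilde P)=(I-\Pi)\,QZ_*^+Q\,(I-\tilde P).$$

Moreover $\|E-(I-\Pi)E(I-\tilde P)\|\le h$ and $\|E\|\le\rho/20$. Together these give $\langle E,Q\rangle\le h\|Q\|+\|Q\|^2/16$. Hence

$$f-\min f=2\langle E,Q\rangle-\|Q\|^2\le2h\|Q\|-\tfrac78\|Q\|^2\le\tfrac87h^2\le\frac{2b^2}{\rho^2}\|\nabla f\|^2.$$

Each step thus multiplies $f-\min f$ by at most $1-\eta\rho^2/(4b^2)$. This gap starts below $\rho^2$, so after $K$ steps it is at most $\gamma^2$. That implies (S). ∎

### A.2 Proof of Theorem 2

Both lower bounds use the following standard count.

**Lemma 2.** *The number of indices in a fixed set $\mathcal J$ that are not drawn in $m$ rounds has mean $|\mathcal J|\exp(-\ell m)$. Its variance is at most its mean.*

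*Proof.* One round misses a given index with probability $1-R/p$. It misses two given indices with probability $\frac{(p-R)(p-R-1)}{p(p-1)}\le(1-R/p)^2$. So the indicators have non-positive covariances. ∎

**Step 1: one round.** For small $z$, the matrix $W=D-zz^\top$ is positive definite with simple eigenvalues. Its eigenvectors are analytic in $z$ and satisfy

$$(v_k)_k=1+O(\|z\|^4),\qquad(v_k)_j=\frac{z_jz_k}{d_j-d_k}+O(\|z\|^4)\quad(j\ne k).$$

The round computes the best rank-$R$ approximation of $zz^\top+S=CC^\top$, where $C=[z,\;V_{\mathcal I}\Sigma_{\mathcal I}^{1/2}]$. The smallest eigenvalue $\nu$ of $C^\top C$ is simple and at most $\|z\|^2$. It has an analytic unit eigenvector $\chi=(\chi_0,\chi_1)$ with $\chi_0(0)=1$.

By the Eckart–Young theorem, the new residual is $z'z'^\top$, where $z'=C\chi$ and $\|z'\|^2=\nu$. Solving the eigenvector equation for $\chi_1$ gives

$$z'=\chi_0\big(z-V_{\mathcal I}\Sigma_{\mathcal I}(\Sigma_{\mathcal I}-\nu I)^{-1}V_{\mathcal I}^\top z\big),\qquad\chi_0=1+O(\|z\|^2).$$

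Thus $z_j'=z_j+O(\|z\|^3)$ for $j\notin\mathcal I$, and $z_k'=O(\|z\|^3)$ for $k\in\mathcal I$. It follows that $\nu=\sum_{j\notin\mathcal I}z_j^2+O(\|z\|^4)$.

For $k\in\mathcal I$, we compute $v_k^\top z'$ once from the formula for $z'$ and once from the expansion of $v_k$:

$$-\frac{\nu z_k}{d_k}=z_k'+z_k\sum_{j\notin\mathcal I}\frac{z_j^2}{d_j-d_k}+O(\|z\|^5).$$

If $z_j=0$, then coordinate $j$ decouples and $z'_j=0$. So $z_j'$ is divisible by $z_j$ for every $j$, and we obtain

$$z_j'=z_j\big(1+O(\|z\|^2)\big)\quad(j\notin\mathcal I),\qquad z_k'=z_k\Big(\sum_{j\notin\mathcal I}\frac{d_jz_j^2}{d_k(d_k-d_j)}+O(\|z\|^4)\Big)\quad(k\in\mathcal I).\tag{4}$$

**Step 2: blocks of rounds.** Let $\kappa=\lceil2\ln(2p)\rceil$. A *block* is a nonempty sequence of rounds that misses at least one index and draws no index more than $\kappa$ times. There are finitely many blocks. Let $\psi$ be the map that a block induces on $z$, and let $n_k$ count its draws of $k$.

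By (4), the lowest-degree term of $\psi_k$ is $z_k$ times a product of $n_k$ quadratic forms. These forms involve only variables first drawn later than $k$, or never drawn. They are nonzero because some index is never drawn. The lowest-degree terms therefore have a triangular Jacobian with nonzero diagonal. Hence they are algebraically independent, and the Jacobian determinant of $\psi$ vanishes at $0$ to order $2\sum_kn_k\le2p\kappa$.

It follows that, for every nonzero analytic germ $g$,

$$\operatorname{ord}(g\circ\psi)\le(2\kappa+1)\operatorname{ord}g.\tag{5}$$

To see this, give variable $k$ the weight $2n_k+1$. Substituting the lowest-degree terms of $\psi$ into the lowest-weight part of $g$ gives a nonzero polynomial, by algebraic independence. Its degree is that weight, and all other contributions have higher degree. (Inequalities of type (5) are classical; see Izumi, 1986.)

Let $\Psi$ be a composition of $m$ block maps. By the chain rule and (5), its Jacobian determinant $J$ has order $\omega\le p(2\kappa+1)^m$. Fix $m$ so large that

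$$1+(p+1)p(2\kappa+1)^m\le(2\kappa+2)^m=:1/\alpha.$$

**Step 3: volumes.** Let $\mathcal B$ be a small closed ball around $0$. Every round maps $\mathcal B$ into itself, since $\|z'\|\le\|z\|$. We claim that there is a constant $C_1$ such that, for all such $\Psi$ and all Borel sets $\mathcal A$,

$$\operatorname{vol}(\mathcal B\cap\Psi^{-1}\mathcal A)\le C_1\operatorname{vol}(\mathcal A)^\alpha.\tag{6}$$

By Weierstrass preparation, after a rotation $J$ is a nonvanishing function times a monic polynomial of degree $\omega$ in one variable. Such a polynomial has modulus at most $u$ only within distance $u^{1/\omega}$ of a root. So for $0<u\le1$, the set $\{|J|\le u\}\cap\mathcal B$ has volume $O(u^{1/\omega})$.

Where $|J|>u$, the derivative of $\Psi$ has least singular value $\Omega(u)$. By Taylor's theorem, this region splits into $O(u^{-p})$ pieces on each of which $\Psi$ is injective. Changing variables on each piece bounds the left side of (6) by

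$$O\big(u^{1/\omega}+u^{-p-1}\operatorname{vol}\mathcal A\big).$$

Optimizing $u$ gives the exponent $1/(1+(p+1)\omega)\ge\alpha$. This proves (6) when $\operatorname{vol}\mathcal A\le1$, and otherwise (6) is trivial.

Now iterate (6), recalling that the error equals $\|z\|^2$. For a given sequence of $mi$ blocks, the starting points whose final error is at most $\exp(-(2\kappa+3)^{mi})$ have volume

$$O\Big(\exp\Big[-\frac12\Big(\frac{2\kappa+3}{2\kappa+2}\Big)^{mi}\Big]\Big).$$

The number of such sequences is only exponential in $i$, so the Borel–Cantelli lemma applies. Since the error is non-increasing, we conclude that for almost every $z\in\mathcal B$ and all large $k$, every sequence of $k$ blocks leaves an error of at least

$$\exp\big(-(2\kappa+3)^{k+m}\big).\tag{7}$$

**Step 4: counting blocks.** Divide the rounds into epochs. An epoch ends as soon as it has drawn every index, or has drawn some index $\kappa$ times. Each epoch consists of two blocks, namely its last round and all its earlier rounds. The epoch lengths are independent and identically distributed.

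After $\lfloor\tau/2\rfloor$ rounds, the number of undrawn indices has mean at least $\sqrt p$. By Lemma 2 and the second-moment inequality, it is positive with probability at least $1/2$. The number $n_k$ of draws of $k$ in these rounds is binomial with mean at most $\frac12\ln p$, so $\mathbb E\exp(n_k)\le p$. Hence $\Pr[\max_kn_k\ge\kappa]\le p^2\exp(-\kappa)\le1/4$.

An epoch therefore has mean length at least $\tau/8$. By the strong law of large numbers, the first $t$ rounds almost surely lie within $(16+o(1))t/\tau$ blocks. By (7), $e_t>0$ for all $t$, and the lower limit in the theorem is at least $\tau/(16\ln(2\kappa+3))$. ∎

### A.3 Proof of Theorem 3

**Step 1: one problem suffices.** Write $\Delta=W^*-W$. Near $W^*$, the matrix $S$ is analytic in $W$, and $X(\Delta+S)$ has a gap after its $R$th singular value. The reduced-rank regression solution (Izenman, 1975) is

$$M:=AB=(\Delta+S)\tilde P,$$

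where $\tilde P$ projects onto the top $R$ right singular vectors of $X(\Delta+S)$. A round is therefore analytic in $(X,W^*,W)$ near $W=W^*$, and it fixes $W^*$.

Let $\mathcal U$ be the open set of tuples $(X,W^*,F_1,F_2)$ such that $X$ has full column rank and $W^*$ has distinct positive singular values. Its complement is null. For fixed index sets, every Taylor coefficient of $W^*-W_t$ in $s$ is analytic on $\mathcal U$.

Orthogonal changes of basis in $\mathbb R^n$, $\mathbb R^d$ and $\mathbb R^p$ preserve $N_t$. They carry any tuple into the convex subset of $\mathcal U$ where $W^*$ is diagonal with decreasing positive entries and $X$ is a positive definite matrix padded with zero rows. So every component of $\mathcal U$ contains a rotated copy of every tuple. A coefficient that is nonzero somewhere is thus nonzero almost everywhere.

There are countably many finite sequences of index sets. Hence, for almost every tuple, each $N_t$ takes its minimum value over $\mathcal U$. To bound $N_t$ from above we may therefore choose the problem, and we may take $r=1$. For (a) and (b) we may also take $n=d=p$: appending zero rows to $W^*$ and $F_1$, and an identity block and zero rows to $X$, does not change the iteration.

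**Step 2: part (a).** A single round is a block. By (7), the analytic map $z\mapsto z_t$ of Appendix A.2 is therefore not identically zero, whatever the index sets. Choose $z$ at which its lowest homogeneous part is nonzero. Then $W_0=D-szz^\top$ has $N_t<\infty$.

**Step 3: rank-one dynamics.** Put $H=X^\top X$, and let $\Pi_H$ be the $H$-orthogonal projector onto the range of $M$. Optimality gives $\Pi_H\Delta'=0$ and $\Delta'M^\top=0$. Since $\Delta'=\Delta+S-M$,

$$\Delta'(I-P)=(I-\Pi_H)\Delta(I-P).\tag{8}$$

**Lemma 3.** *Let $d=p$ and $\Delta=yx^\top$, where $x,y$ are analytic in $s$ and $x=O(s^a)$ with $a\ge1$. Let $(\lambda_j,v_j)$ be the analytic eigenpairs of $W^\top W$, and put $\xi_j=v_j^\top x$. Define $g\in\mathbb R^{\mathcal I}$ by $\Pi_Hy=MV_{\mathcal I}g$.*

*Then $\Delta'=y'x'^\top$, where $y'=(I-\Pi_H)y$ and $x'$ is analytic. With $v_j'(0)=v_j(0)$, the new coordinates $\xi_j'=v_j'^\top x'$ satisfy*

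$$\xi_j'=\xi_j+O(s^{3a})\qquad(j\notin\mathcal I),$$

$$\xi_k'=\sum_{j\notin\mathcal I}\frac{\lambda_jg_k\xi_j^2+(y^\top Wv_j)\xi_j\xi_k}{\lambda_k-\lambda_j}+O(s^{3a})\qquad(k\in\mathcal I).$$

*Proof.* Near $s=0$, both $M$ and $MV_{\mathcal I}$ have rank $R$, so $g$ is well defined and analytic. For $j\notin\mathcal I$, (8) gives $\Delta'v_j=\xi_jy'$, and hence $Mv_j=\xi_jMV_{\mathcal I}g$. Define

$$x'=\sum_{j\notin\mathcal I}\xi_jv_j-\Big(\sum_{j\notin\mathcal I}\xi_j^2\Big)V_{\mathcal I}g.$$

Then $Mx'=0$. So $\Delta'-y'x'^\top$ annihilates the row space of $M$, as well as every $v_j$ with $j\notin\mathcal I$. These span $\mathbb R^p$ for small $s$, which proves the factorization.

Let $F=W'-W=\Delta-\Delta'=M-S$, which is $O(s^a)$. We have

$$Fv_j=\xi_jWV_{\mathcal I}g+O(s^{2a})\quad(j\notin\mathcal I),\qquad Fv_k=\xi_ky+O(s^{2a})\quad(k\in\mathcal I).$$

First-order perturbation of simple eigenvectors gives $v_k^\top v_k'=1+O(s^{2a})$ and, for any $j\ne k$,

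$$v_j^\top v_k'=\frac{(Wv_j)^\top Fv_k+(Wv_k)^\top Fv_j}{\lambda_k-\lambda_j}+O(s^{2a}).$$

The vectors $Wv_j$ are mutually orthogonal. So the numerator is $O(s^{2a})$ when $j,k\notin\mathcal I$. When $j\notin\mathcal I$ and $k\in\mathcal I$, it equals $(y^\top Wv_j)\xi_k+\lambda_kg_k\xi_j+O(s^{2a})$.

Substitute these into $\xi_k'=\sum_j(v_j^\top x')(v_j^\top v_k')$. The terms with $j\in\mathcal I$ and $j\ne k$ are $O(s^{3a})$. Using $\frac{\lambda_k}{\lambda_k-\lambda_j}-1=\frac{\lambda_j}{\lambda_k-\lambda_j}$ gives both formulas. ∎

**Step 4: the chosen problem.** Take

$$W^*=D,\qquad H=D^{-1}GD^{-1},\qquad G=(p+1)I-\mathbf 1\mathbf 1^\top,\qquad y=D\mathbf 1,\qquad x=s\mathbf 1.$$

The matrix $G$ is positive definite. At $s=0$, track the vector $h=DHy$, which is initially $\mathbf 1$. One round gives

$$g=G_{\mathcal I\mathcal I}^{-1}h_{\mathcal I},\qquad h'_{\mathcal I}=0,\qquad h_j'=h_j+\mathbf 1^\top g\quad(j\notin\mathcal I).$$

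All entries of $G_{\mathcal I\mathcal I}^{-1}=\frac1{p+1}\big(I+\frac{\mathbf 1\mathbf 1^\top}{p+1-R}\big)$ are positive. By induction, after round $t$ the vector $h$ is zero on $\mathcal I_t$ and positive elsewhere. Thus $y(0)$ never vanishes. Moreover, all entries of $g(0)$ are positive in round $t$ unless $\mathcal I_t=\mathcal I_{t-1}$.

**Step 5: part (c).** Use the matrices of Step 4 in dimension $d$, and let $W^*=[D,\,0]$. Let the initial $\Delta$ have last column $sD\mathbf 1$ and all other columns zero. Identity (8) remains valid, and at $s=0$ the projector $P$ annihilates the last coordinate vector. So the coefficient of $s$ in the last column of $\Delta$ follows the recursion for $y(0)$. It never vanishes, and therefore $N_t=1$.

**Step 6: one doubling.** Return to the problem of Step 4, with $R\le p/2$. Call the order of $\xi_j$ in $s$ the *level* of $j$. Since $y(0)\ne0$, the least level equals $N_t$. Call a time *$(a,\alpha)$-good* if all levels are at least $a$ and at least $p^{1-\alpha}$ of them equal $a$.

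**Lemma 4.** *Fix $0<\delta\le\alpha\le1/10$, and let $m=\lceil(1+\delta)\tau\rceil$. Given any history ending at an $(a,\alpha)$-good time, the time $m$ rounds later is $(2a,4\alpha)$-good with probability $1-o(1)$.*

*Proof.* Count rounds from the good time, and let $\mathcal J_t$ be the set of indices of level $a$ at time $t$. By Lemma 3, an index has level at least $2a$ from its first draw onward. A round that does not draw $j$ leaves the coefficients of $\xi_j$ up to $s^{2a}$ unchanged. Hence $\mathcal J_t$ consists of the undrawn members of $\mathcal J_0$, and each $j\in\mathcal J_t$ keeps its leading coefficient $c_j\ne0$.

Put $t_1=\lfloor3\tau/4\rfloor$ and $t_2=\lfloor(1-2\alpha)\tau\rfloor$. Since $\ell\le\ln2$, rounding changes the means in Lemma 2 only by constant factors. By Markov's and Chebyshev's inequalities, each of the following has probability $1-o(1)$.

1. $|\mathcal J_{t_1}|\le p^{1/3}$. The mean size is $O(p^{1/4})$.
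2. $\mathcal J_{t_2}\ne\emptyset$. The mean size is at least $p^\alpha$.
3. At most $p/4$ indices are undrawn during $(t_1,t_2]$. The mean number is $O(p^{3/4+2\alpha})$.
4. At most $p/8$ indices belong to a repeated set $\mathcal I_t=\mathcal I_{t-1}$ with $t\in(t_1,t_2]$. The mean number is at most $\tau R/\binom pR\le\ln p$.

Assume these four events. Let $k\notin\mathcal J_{t_1}$ be drawn during $(t_1,t_2]$, for the last time in round $t$. Before that round its level exceeds $a$. By Lemma 3, the coefficient of $s^{2a}$ in $\xi_k$ at time $t_2$ is

$$g_k(0)\,\phi_{\mathcal J_t}(d_k^2),\qquad\text{where}\quad\phi_{\mathcal J}(\lambda)=\sum_{j\in\mathcal J}\frac{d_j^2c_j^2}{\lambda-d_j^2}.$$

For nonempty $\mathcal J$, the rational function $\phi_{\mathcal J}$ is nonzero and has fewer than $|\mathcal J|$ zeros. The nested sets $\mathcal J_t$ take at most $p^{1/3}$ values in this interval. So at most $p^{2/3}$ of the numbers $d_k^2$ are zeros of any of these functions. By Step 4, $g_k(0)>0$ unless $k$ is one of the indices in item 4.

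For large $p$, at least $p-p/4-p/8-p^{2/3}-p^{1/3}\ge p/2$ indices thus have level exactly $2a$ at time $t_2$.

The remaining rounds are independent of this set of indices, and there are at most $3\alpha\tau+2$ of them. By Lemma 2, with probability $1-o(1)$ they leave $\Omega(p^{1-3\alpha})$ of its members undrawn, which exceeds $p^{1-4\alpha}$ for large $p$. Finally, all indices are drawn within the $m$ rounds with probability at least $1-p^{-\delta}$. In that case all levels are at least $2a$. ∎

**Step 7: part (b).** Let $k=\lfloor\theta\rfloor$. Choose $\delta>0$ such that

$$4^k\delta\le\tfrac1{10},\qquad k(1+\delta)<\theta,\qquad\theta-k+4^k\delta<1.$$

Initially all levels equal $1$, so time $0$ is $(1,\delta)$-good. By $k$ applications of Lemma 4, time $km$ is $(2^k,4^k\delta)$-good with probability $1-o(1)$.

For large $p$ we have $0\le\lfloor\theta\tau\rfloor-km\le(\theta-k)\tau$. By Lemma 2, some index of level $2^k$ remains undrawn until time $\lfloor\theta\tau\rfloor$ with probability $1-o(1)$. Then $N_{\lfloor\theta\tau\rfloor}\le2^k$ for the chosen problem, and by Step 1 for almost every problem.

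For the reverse inequality, each of the first $k$ windows of length $m$ draws every index, except with total probability at most $kp^{-\delta}$. By Theorem 1(i) with $\gamma=0$, each such window at least doubles $N_t$, for every problem in $\mathcal U$. Since $N_0\ge1$ and $N_t$ is non-decreasing, $N_{\lfloor\theta\tau\rfloor}\ge2^k$. All the probability bounds depend only on $p$ and $\theta$, which gives the stated uniformity. ∎
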